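# LONG PATHS FOR EVERY FINITE COMBINATION OF PROPER PIVOT RULES

Claude

*Autonomous unpublished manuscript*

Megiddo and Shub proved that every interior point algorithm satisfying five axioms has trajectories passing near all the vertices of the Klee-Minty cube. This paper gives an axiomatic lower bound for the simplex method. A deterministic pivot rule is called proper if it depends only on the polytope and the current vertex, commutes with translations, and is consistent with restriction to faces. For every finite family of proper rules in dimension $d$, there is a polytope with $O(d)$ facets on which $2^{\Omega(d)}$ steps are needed from a certain vertex, even if any rule of the family may be used at each step. The bound is independent of the number of rules and of how they are scheduled. If each step may use any of the $K$ best edges under any of finitely many orders of the edge vectors, the bound is $2^{\Omega(d/K)}$. The size of the coefficients depends on the family. For a single rule or order it is polynomial in $d$.

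**1. Introduction.** Lower bounds for the simplex method have usually been obtained one rule at a time. The example of Klee and Minty [KM] was followed by examples for greatest improvement [J], steepest edge [GS] and the parametric method [Mu], later recognized as deformed products [AZ]. Megiddo and Shub [MS] proceeded differently. They listed properties of a vector field, called a field with these properties *proper*, and derived long trajectories from the properties alone. We show that discrete forms of two of their axioms force long simplex paths, and that the obstruction survives every finite combination of rules.

We consider the problem

$$\text{Maximize } x_1 \quad \text{subject to } x\in P,$$

where $P\subset R^d$ is a polytope. Any other nonzero objective reduces to this one by a change of coordinates. A vertex is *nondegenerate* if it lies on exactly $\dim P$ facets. The *vector* of an edge from $v$ to $v'$ is $u=v'-v$. The edge and its vector are *improving* if $u_1>0$. We first describe the algorithms to be studied.

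1.1. *Rules given by a score.* Fix an arbitrary real function on the improving vectors and choose the edge of highest score, breaking ties lexicographically. Greatest improvement, steepest edge in any norm on $R^d$, and the shadow rule with a fixed auxiliary objective are of this kind. So are the normalized-weight rules of [BDLS] with a fixed weight and normalization. It is shown there that if the score may depend on the problem, such rules are essentially as powerful as any pivot rule. Black [Bla] obtained exponential examples for every norm, one example for all norms equal to 1 on the coordinate unit vectors, and one example for all shadow paths from a given vertex.

1.2. *Combinations of rules.* An algorithm may keep several rules and decide at each step which one to apply. We allow this decision to use the whole problem, the whole history, random bits and unlimited computation. Disser and Mosis [DM] proved an exponential bound for combinations of three particular rules: Dantzig's, Bland's and greatest improvement. Disser, Loho, Maat and Mosis [DLMM] proved a subexponential bound for memoryless rules that use only the corresponding three rankings. They also proved a superpolynomial bound for index-based rules with $o(N/\log N)$ memory states on inputs of size $N$.

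1.3. *Candidate lists.* An algorithm may instead use its scores only to select candidates, say the $K$ best edges under each score. It then picks a candidate by any criterion, or optimizes over the face that the candidates span.

We prove that all these algorithms need exponentially many steps (in $d/K$, in the last case), provided that in each dimension the rules or scores come from a finite family fixed before the problem is given. The family may be arbitrarily large, and its members need not be continuous or computable. In §2 we define proper rules and show that each one ranks the edges. In §§3 and 4 we construct a long path along which all improving edges yield the same gain, while a second linear function distinguishes the edges of the path from the others. §5 contains two lemmas on rankings of lattice points. The main results, Theorems 6.2 and 6.3, are proved in §6, where we also state their limitations. Appendix A shows that for a single rule or order the example has polynomial encoding length.

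**2. Proper pivot rules rank the edges.** A *pivot rule* in $R^d$ selects an improving edge at every nondegenerate nonoptimal vertex $v$ of every polytope $P\subset R^d$, of any dimension. We impose two conditions, modeled on the second and fourth axioms of [MS].

1. *Independence of the representation.* The selection depends only on the set $P$ and the point $v$, and it commutes with translations.

2. *Invariance of faces.* If the selected edge lies in a face $\Phi$ of $P$, the rule selects the same edge when applied to $\Phi$ at $v$.

DEFINITION 2.1. A pivot rule satisfying these two conditions is *proper*.

The rules of §1.1 are proper. The second condition is a form of independence of irrelevant alternatives [Na].

DEFINITION 2.2. A *ranking* of $Z^m$ is a total preorder in which every class of tied points is contained in a line.

We identify $x\in Z^{d-1}$ with the improving vector $(1,x)$. A linear order of the improving vectors thus gives a ranking of $Z^{d-1}$.

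PROPOSITION 2.3. *For every proper rule there is a ranking of $Z^{d-1}$ with the following property. Suppose two edges at a nondegenerate vertex have vectors $(1,x)$ and $(1,x')$ and span a face which is a parallelogram. If $x$ is strictly above $x'$, the rule does not select the second edge.*

PROOF. For linearly independent improving vectors, write $u\to w$ if the rule selects $u$ at the vertex $0$ of the parallelogram $[0,u]+[0,w]$. Among three independent vectors, the one selected in their parallelepiped has arrows to both others, by invariance of faces. Hence the relation is transitive on independent triples.

We claim that every closed walk of arrows lies in a two-dimensional subspace. Take a shortest counterexample. It has three consecutive independent vectors $u'\to u\to u''$, since otherwise all consecutive pairs would span the same plane. Then $u'\to u''$, so deleting $u$ leaves a shorter closed walk. This walk lies in the span of $u'$ and $u''$, which does not contain $u$. Starting from $u\to u''$ and applying transitivity around it, we obtain $u\to u'$, a contradiction.

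Put $x\succeq x'$ if $x=x'$ or a walk leads from $(1,x)$ to $(1,x')$. This is a total preorder, and by the claim its ties are collinear. If the rule selected the second edge in the statement, the two conditions would give $(1,x')\to(1,x)$, so $x'\succeq x$. ∎

**3. A long path with equal gains.** This section and the next prove the following statement, which does not refer to any rule.

PROPOSITION 3.1. *For every $n\ge1$ there are a polytope $Q\subset R^{4n+3}$, linear functions $f$ and $\theta$, and nondegenerate vertices $v_0,\dots,v_T$ with $T\ge2^n$, such that for $t<T$ the edges at $v_t$ that increase $f$ are*

(i) *a forward edge, leading to $v_{t+1}$, on which $\theta$ increases by an integer between 57 and 378, and*

(ii) *side edges, on which $\theta$ is constant and whose vectors are 168 times coordinate unit vectors.*

*All these edges have integer vectors and increase $f$ by exactly 168. The polytope is given by $O(n)$ rational inequalities with coefficients of $O(n)$ bits.*

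We start from a deformed cube in the sense of [AZ]. We then add variables that make each level wait until the level below has finished. Such waiting is familiar from lower bounds for local search (e.g., [MT]). The constants are chosen to equalize the gains.

*Level* $j$ $(0\le j\le n)$ has *cube variables* $a_j,b_j,e_j$, except that $a_0$ is the constant 0. Put

$$s_j=a_j+b_j+19e_j,\qquad S_0=945,\qquad S_j=2S_{j-1}+735.$$

The *bounds* are

$$0\le e_j\le21,\qquad 0\le b_0\le546,$$

$$0\le a_j\le168+2s_{j-1},\qquad 0\le b_j\le168+2(S_{j-1}-s_{j-1})\qquad(j\ge1).$$

By induction, $0\le s_j\le S_j$. Moreover, $s_j=0$ when level $j$ is at its lower bounds, and $s_j=S_j$ when it is at its upper bounds. For a cube variable $y$, let $y^+$ be the slack of its lower bound and $y^-$ the slack of its upper bound. A move of $y$ in the direction $\sigma\in\{+,-\}$ thus starts at $y^\sigma=0$.

Level $j$ has one more variable, $z_j\le500$. It must be at least as large as each of the following *floors*:

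$$0,\qquad B_j^\sigma=210-30e_j^\sigma-\mu_jb_j^\sigma,\qquad E_j^\sigma=14e_{j-1}-42-30e_j^\sigma\qquad(\sigma=\pm).$$

Here $\mu_j=2$ for $j\ge1$. At level 0 we put $\mu_0=5/9$ and omit the floors $E_0^\sigma$. A largest floor of a level is called *active*. Further inequalities will be added in §4. Define

$$\theta=s_n-\sum_{j<n}s_j,\qquad f=\theta-7\sum_je_j+\sum_jz_j .$$

To *move* a cube variable means to take it from one bound to the other. During the move every other cube variable stays on its current bound, and every $z_j$ equals its active floor. The *sweep* $\Sigma(j,\sigma)$ is defined recursively, with the moves of level $j$ in the direction $\sigma$:

$$\Sigma(0,\sigma):\quad \text{move }b_0;\ \text{move }e_0.$$

$$\Sigma(j,\sigma):\quad \text{move }a_j;\ \Sigma(j-1,+);\ \text{move }b_j;\ \Sigma(j-1,-);\ \text{move }e_j.$$

The levels below $j$ are at their lower bounds before and after such a sweep. Our path starts with all cube variables at zero and performs $\Sigma(n,+)$, omitting the final move of $e_n$.

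LEMMA 3.2. *For $j\ge1$, the active floor of level $j$ during $\Sigma(j,\sigma)$ is, successively,*

(i) $B_j^\sigma$, *until $e_{j-1}$ has risen to 18;*

(ii) $E_j^\sigma$, *until $e_{j-1}$ has fallen to 3;*

(iii) $0$, *until $e_j$ has traveled a distance of 14;*

(iv) $B_j^{-\sigma}$, *which remains active until the next sweep of level $j$.*

*For $j=0$, stage* (i) *ends at $b_0^\sigma=378$ and stage* (ii) *is absent. Exactly two floors are active at each change of stage, and exactly one at other times.*

PROOF. Before $e_j$ moves we have $e_j^{-\sigma}=21$, so the floors with superscript $-\sigma$ are negative, and $E_j^\sigma=14e_{j-1}-42$. The floor $B_j^\sigma$ equals 210 until $b_j$ moves. It decreases during that move and is negative afterwards, because then $b_j^\sigma\ge168$ for $j\ge1$, and $b_0^\sigma=546$. For $j\ge1$ we have $e_{j-1}=21$ while $b_j$ moves, and $e_{j-1}=0$ from the start of the move of $e_j$ until the next sweep. In the latter period the only floors that can be nonnegative are $0$ and $B_j^{-\sigma}=210-30e_j^{-\sigma}$. The same is true for $j=0$. Comparing these values gives the statement. ∎

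A point where a move begins or ends is a *corner*. A point where an active floor changes is a *breakpoint*. By Lemma 3.2, breakpoints lie inside the moves of $b_0$ and of the $e_j$, and each involves only one $z_j$. Thus exactly $4n+3$ independent inequalities are tight at each corner and breakpoint. These points, in order, are $v_0,\dots,v_T$, and consecutive ones are joined by edges. Since there are $2^n$ sweeps of level 0, $T\ge2^n$.

A cube variable is *pending* if a sweep of its level is in progress, or begins at the current point, and the variable has not yet left its bound in that sweep.

LEMMA 3.3. *At $v_t$, let one cube variable leave its bound at unit speed. Keep the others on their bounds, or fixed if they are not on a bound. Then $\theta$ changes at the rate $\pm1$ for $a_j$ or $b_j$, and $\pm19$ for $e_j$. The sign is positive exactly when the variable is pending.*

PROOF. For $j\ge1$, let $\alpha_j,\beta_j\in\{0,1\}$ indicate whether $a_j,b_j$ are at their upper bounds. A change in $s_{j-1}$ changes $s_j$ by $2(\alpha_j-\beta_j)$ times as much. The total derivative $\tau_j$ of $\theta$ with respect to $s_j$ therefore satisfies

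$$\tau_n=1,\qquad \tau_{j-1}=-1+2(\alpha_j-\beta_j)\tau_j .$$

Assume, by descending induction, that $\tau_j=\pm1$ has the sign $\sigma$ during $\Sigma(j,\sigma)$. Between the moves of $a_j$ and $b_j$, that is, during $\Sigma(j-1,+)$, we have $(\alpha_j-\beta_j)\tau_j=1$, so $\tau_{j-1}=1$. At all other vertices of the path $\alpha_j=\beta_j$, so $\tau_{j-1}=-1$. There, level $j-1$ is either in a sweep $\Sigma(j-1,-)$ or at its lower bounds. This proves the induction step and the lemma. ∎

We can now compute the gains. When $e_j$ moves up, the initial rate of $f$ is $19-7=12$. When it moves down, a floor $E_{j+1}$ is active, and the initial rate is $19+7-14=12$. In both cases the rate grows by 30 after a distance of 14, because of $z_j$. It grows by another 14 after a distance of 18, because of $z_{j+1}$. The forward edges are therefore as follows.

| Variable moved | Distances | Rates of $f$ | Gains in $\theta$ |
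|---|---|---|---|
| $a_j$ or $b_j$, $j\ge1$ | 168 | 1 | 168 |
| $b_0$ | 378, 168 | 4/9, 1 | 378, 168 |
| $e_j$ | 14, 4, 3 | 12, 42, 56 | 266, 76, 57 |

The first line uses the fact that $a_j$ moves when $s_{j-1}=0$, and $b_j$ when $s_{j-1}=S_{j-1}$. On every edge the gain in $f$ is 168. All the $v_t$ are integral.

**4. The other edges along the path.** At a nondegenerate vertex, each edge is obtained by releasing one tight inequality.

LEMMA 4.1. *For $t<T$, every edge at $v_t$ other than the forward edge either decreases $f$ or raises a single $z_j$ and changes nothing else.*

PROOF. Releasing a unique active floor gives an edge of the second kind. At a breakpoint, releasing one of the two tied floors gives the forward edge or the reverse of the previous edge. It remains to release the bound of a cube variable.

Consider first the motion of Lemma 3.3, with each $z_j$ following an active floor. Leave aside, for the moment, the variable $z_j$ of the same level. The rate of $f$ is then $1$ for a pending $a_j$ or $b_j$, and $-1$ for one that is not pending. For $e_j$ the corresponding rates are $12$ and $-26$, because a floor $E_{j+1}$ is active when $e_j=21$ and not when $e_j=0$. By Lemma 3.2, an active floor $B_j^\sigma$ subtracts $\mu_j$ from the rate for $b_j$. An active floor $B_j^\sigma$ or $E_j^\sigma$ subtracts 30 from the rate for $e_j$.

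Hence variables that are not pending have negative rates. Apart from the variable about to move at a corner, a pending variable is either some $b_j$, $j\ge1$, with $B_j^\sigma$ active, or some $e_j$ with $B_j^\sigma$ or $E_j^\sigma$ active. Its rate is $-1$ or $-18$, respectively. This settles the corners. At a breakpoint it settles every variable whose release preserves the tie.

In each kind of breakpoint one variable remains. When it leaves its bound at unit speed, the moving variable must adjust to keep the tie.

(a) *The tie $B_j^{-\sigma}=0$.* Here $30e_j^{-\sigma}+\mu_jb_j^{-\sigma}=210$. Releasing $b_j$, which is not pending, advances $e_j$ at speed $\mu_j/30$. The rate is $-1+12\mu_j/30<0$.

(b) *The tie $B_j^\sigma=E_j^\sigma$.* Here $14e_{j-1}+2b_j^\sigma=252$. Releasing $b_j$ makes $e_{j-1}$ retreat at speed $1/7$. With $z_j=E_j^\sigma$, the rate is $1-56/7<0$.

(c) *The tie $E_j^\sigma=0$.* Here $14e_{j-1}-30e_j^\sigma=42$, and $e_{j-1}$ is on its way down. Releasing $e_j$ makes it retreat at speed $15/7$. The rate is $12-56\cdot15/7<0$.

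(d) *The tie $B_0^\sigma=0$ during the move of $b_0$.* Releasing $e_0$ makes $b_0$ retreat at speed 54. The rate is $12-54<0$. ∎

PROOF OF PROPOSITION 3.1. It remains to cut the edges that raise a single $z_j$ to the length 168.

Suppose level $j$ has a unique active floor $F$ at $v_t$. Let $N$ be the set of bounds and floor inequalities of levels $j-1,j,j+1$ that are tight at $v_t$, omitting the floors of level $j$. We claim that $F$ is active at every vertex of the path where all of $N$ is tight.

The set $N$ contains a bound of $b_j$. It also determines $e_j$, either by a bound or by a tie at level $j+1$ together with bounds of that level. Similarly, it determines $e_{j-1}$ by a bound or by a tie of type (a) at level $j-1$. Thus each floor of level $j$ has the same value at the two vertices, except for the floor $B_j^\sigma$ with $b_j^\sigma\ne0$, which is negative at both. This proves the claim.

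For each pair $(F,N)$ that occurs, add the inequality

$$z_j-F\le168+\Lambda\sum_{h\in N}\operatorname{slack}(h).$$

Three consecutive levels have a bounded number of bounds and floors, so $O(n)$ inequalities are added. On the path, all slacks are multiples of $1/9$ and all floors have magnitude $2^{O(n)}$. By the claim, some $\Lambda=2^{O(n)}$ gives every new inequality a slack of at least 168 at every $v_t$. Hence these vertices and their edge directions are unchanged.

Raising $z_j$ from $v_t$ decreases the slacks of the new inequalities of level $j$ at unit rate, and one of these slacks is exactly 168. It does not decrease those of other levels. Finally, $z_j\le252$ on the path, so the bound 500 is not reached. The edge therefore has length 168. ∎

**5. Rankings and arithmetic progressions.** A ranking can be very irregular. For example, it need not be monotone on any three-term progression [ABJ]. As in the theory of canonical orderings [NPRV], we extract regularity by Ramsey arguments. We write $[M]=\{1,\dots,M\}$ and use two known theorems.

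*Van der Waerden's theorem* [W]. Given a number of colors and a length, every coloring of a sufficiently long interval of integers contains a monochromatic arithmetic progression of that length.

*The multidimensional Szemerédi theorem* [FK]. Given a finite $X\subset Z^m$ and $\delta>0$, if $M$ is sufficiently large then every subset of $[M]^m$ with at least $\delta M^m$ points contains a set $a+\lambda X$, with $a\in Z^m$ and $\lambda$ a positive integer.

We say that one set is *above* another if each of its points is strictly above each point of the other.

LEMMA 5.1. *Let $k$ rankings of $Z^m$ $(m\ge2)$, a finite nonempty set $X\subset Z^m$ and a positive integer $W$ be given. There are $a,y\in Z^m$ with $y>0$, and a positive integer $\lambda$, such that in each ranking, of any two of the sets*

$$C_h=a+hy+\lambda X\qquad(h\in[W]),$$

*one is above the other.*

PROOF. Let $M$ be large, $N=(W+1)M$ and $B=4kW^2(W+1)^{2m}$. For a given ranking and $x\in[N]^m$, let $\rho(x)$ be the number of points of $[N]^m$ strictly below $x$. Put $x$ in the *cell* numbered $\lfloor B\rho(x)/N^m\rfloor$. A cell with a higher number is above one with a lower number. A class of ties has at most $N$ points, so a cell has at most $N^m/B+N$ points.

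Call $(a,y)\in[M]^m\times[M]^m$ *good* if, in every ranking, the $W$ points $a+hy$ lie in distinct cells. Two of these points, with their indices, determine $(a,y)$. The number of pairs that are not good is thus at most

$$kW^2N^m(N^m/B+N)=\tfrac14M^{2m}+O(M^{m+1}).$$

For large $M$ this is at most half of all pairs. Fix a $y$ that forms a good pair with at least $M^m/2$ points $a$. For at least $M^m/(2B^{kW})$ of these points, the $kW$ cell numbers are the same. This density does not depend on $M$, so for large $M$ these points contain a set $a+\lambda X$. In each ranking, the sets $C_h$ then lie in distinct cells. ∎

In the next lemma the number of progressions does not depend on $k$. This is why our bound will not depend on the number of rules.

LEMMA 5.2. *For all positive integers $k$ and $q$ there is a $W$ with the following property. Given $k$ linear orders of $[W]$, there are $h_0\in[W]$ and integers $g_0,\dots,g_{2q}$ such that, for each order, there is an $i$ for which*

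$$h_0+g_i,\quad h_0+2g_i,\quad\dots,\quad h_0+qg_i$$

*all belong to $[W]$ and are above $h_0$.*

PROOF. Consider the increasing arithmetic progressions in $[W]$ with $2q+1$ terms, numbered $0,\dots,2q$. The *pattern* of a progression is the list of the $k$ orders induced on these numbers. Color $h\in[W]$ by the set of pairs $(\pi,i)$ such that $h$ is term $i$ of some progression with pattern $\pi$. The number of colors is bounded in terms of $k$ and $q$. Hence for large $W$ there is a monochromatic progression. Let $\pi$ be its pattern and $h_0$ one of its terms.

The common color contains $(\pi,i)$ for every $i$. So for every $i$ there is a progression with pattern $\pi$ in which $h_0$ is term $i$. Let $g_i$ be its difference if $i\le q$, and minus its difference otherwise. The points $h_0+g_i,\dots,h_0+qg_i$ belong to this progression. Given one of the orders, choose for $i$ the position that is lowest according to $\pi$. ∎

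**6. Finite families of rules have long paths.** We now map a product of copies of $Q$ so that its improving edge vectors fall into the sets $C_h$. Black [Bla] likewise controls a rule by a linear map, which in his case makes the edges nearly parallel. Let $v_0,\dots,v_T$ be as in Proposition 3.1. A vertex of $Q^s\times[0,1]^r$ is *regular* if its components in the copies of $Q$ are among $v_0,\dots,v_{T-1}$ and its last component is 0.

PROPOSITION 6.1. *Let $s=757K$ and $d\ge s(4n+3)+2$. For every finite family of rankings of $Z^{d-1}$, there is a rational $d$-dimensional polytope $P\subset R^d$, linearly isomorphic to some $Q^s\times[0,1]^r$, such that*

(i) *the improving edges at a regular vertex are the forward and side edges of the $s$ copies, and their vectors have the form $(1,x)$ with $x\in Z^{d-1}$;*

(ii) *for each ranking there are $K$ copies whose forward edges are above the side edges of all the copies.*

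PROOF. Put $D=s(4n+3)$, $m=d-1$ and $q=378$, so that $s=(2q+1)K$. Regard $R^D$ as the span of the first $D$ coordinates of $R^m$. Let $X\subset Z^m$ be the set of vectors of the forward and side edges of all copies in $Q^s$.

Take $W$ from Lemma 5.2, and then $a,y,\lambda$ from Lemma 5.1. Each ranking orders the sets $C_h$ linearly, and hence orders $[W]$. Let $h_0,g_0,\dots,g_{2q}$ be given by Lemma 5.2 for these orders, and put $p=a+h_0y$.

Index the copies by $(i,\kappa)$, where $0\le i\le2q$ and $\kappa\in[K]$. For $\xi=(\xi_{i\kappa})\in R^D$ define

$$\varphi(\xi)=\frac1{168}\sum_{i,\kappa}f(\xi_{i\kappa}),\qquad \Theta(\xi)=\sum_{i,\kappa}g_i\,\theta(\xi_{i\kappa}),$$

$$L\xi=\bigl(\varphi(\xi),\ \varphi(\xi)p+\Theta(\xi)y+\lambda\xi\bigr)\in R\times R^m .$$

If $L\xi=0$, then $\varphi(\xi)=0$. Since $m>D$ and $y_m>0$, also $\Theta(\xi)=0$, and so $\xi=0$. Thus $L$ is injective. Complete a basis of its range to a basis of $R^d$ by rational vectors $w_1,\dots,w_r$ with negative first coordinate, and put

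$$P=L(Q^s)+[0,w_1]+\dots+[0,w_r].$$

The first coordinate of $L$ is $\varphi$, so (i) follows from Proposition 3.1. A side edge $\xi$ is mapped to $(1,p+\lambda\xi)$, that is, into $C_{h_0}$. A forward edge of the copy $(i,\kappa)$ with gain $t$ in $\theta$ is mapped into $C_{h_0+tg_i}$, where $1\le t\le q$. Now (ii) follows from Lemma 5.2. ∎

Given a family of linear orders of the improving vectors, call an improving edge at a vertex a *candidate* if it is among the $K$ highest in at least one of the orders. A *candidate step* goes to any other vertex of the face spanned by the candidates. Pivoting along a candidate and optimizing over this face are both candidate steps.

THEOREM 6.2. *There is an absolute constant $C$ with the following property. Let $n,K\ge1$ and $d\ge CKn$. For every finite family of linear orders of the improving vectors in $R^d$, there are a rational $d$-dimensional polytope with at most $Cd$ facets and a vertex $v$, such that every sequence of fewer than $2^n$ candidate steps from $v$ visits only nondegenerate nonoptimal vertices.*

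PROOF. Take $P$ from Proposition 6.1. It has $O(sn+d)=O(d)$ facets. Let $v$ be the regular vertex with $v_0$ in every copy. At a regular vertex, each order places $K$ forward edges above all side edges, so every candidate is a forward edge. Distinct forward edges belong to distinct copies, and therefore span a face which is their product. A candidate step thus advances each copy by at most one edge of its path. After fewer than $T$ steps the vertex is still regular, hence nondegenerate and nonoptimal. ∎

THEOREM 6.3. *There is an absolute constant $C$ with the following property. Let $n\ge1$ and $d\ge Cn$. For every finite family of proper pivot rules in $R^d$, there are a rational $d$-dimensional polytope with at most $Cd$ facets and a vertex $v$, such that every path from $v$ with fewer than $2^n$ edges, each selected by some rule of the family, visits only nondegenerate nonoptimal vertices.*

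PROOF. Apply Proposition 6.1 with $K=2$ to the rankings of Proposition 2.3, and choose $v$ as before. Consider a rule of the family and a side edge at a regular vertex. Two forward edges are above the side edge in the ranking of this rule, and at least one of them belongs to a different copy from it. That forward edge and the side edge span a parallelogram, so the rule does not select the side edge. Hence every selected edge is a forward edge, and we conclude as in Theorem 6.2. ∎

COROLLARY 6.4. *Suppose a simplex algorithm has finitely many internal states in each dimension $d$ and applies a proper rule in each state. Then it needs $2^{\Omega(d)}$ steps on some problem with $O(d)$ inequalities, from some initial vertex. This holds for any number of states and any method of choosing the next state, including a randomized one with access to the entire problem.*

REMARK 6.5. Consider the $d$ rules that select the $i$th improving edge in lexicographic order, or the last one if there are fewer. They satisfy the first condition of §2 and together select every improving edge. So do the rules with score $w^Tu/u_1$, $w\in Z^d$, which are proper but infinite in number. Thus without invariance of faces, or without finiteness, Theorem 6.3 would be a statement about all monotone paths. For a generic objective there is always a monotone path of quasi-polynomial length [Kal].

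REMARK 6.6. The theorems bound the number of steps in terms of the dimension and the number of facets. For a general family they give no polynomial bound on the encoding length. The polytope may be degenerate away from the visited vertices, and we have not tried to reduce $C$. Rules that use the scaling or numbering of the inequalities, such as Dantzig's and Bland's, are not proper. Zadeh's rule and the random edge rule are not covered either; for these see [DFH, FHZ].

**Appendix A. Polynomial encoding length for a single rule.** For one ranking, counting can replace the results of §5.

PROPOSITION A.1. *If the family in Theorem 6.2 or 6.3 has one member, the polytope can be chosen with encoding length bounded by a fixed polynomial in $d$.*

PROOF. We use $Q^K$, with $K=2$ for Theorem 6.3. Put $D=K(4n+3)$ and $m=d-1>D$. Define $X\subset Z^D$ and $\varphi$ as in Proposition 6.1, and let $\Theta$ be the sum of $\theta$ over the copies. Both $|X|$ and the entries of the members of $X$ are at most $2^{O(d)}$ in magnitude. Put

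$$\delta^{-1}=4|X|\,1200^m,\qquad \ell=2/\delta,$$

and let $N=2^{O(d)}$ be a sufficiently large multiple of $168\ell$.

Let $S$ consist of the points of $[N]^m$ with fewer than $\delta N^m$ points of $[N]^m$ strictly below them. Then $\delta N^m\le|S|\le\delta N^m+N\le2\delta N^m$, and the rest of $[N]^m$ is above $S$.

Partition $[N]^m$ into translates of $168\cdot[\ell]^m$. One of them contains at least $2\ell^{m-1}$ points of $S$, and these cannot lie in a hyperplane. Choose among them affinely independent points $p,\,p+168g_1,\dots,p+168g_D$. The matrix $J$ with columns $g_i$ is integral, with entries of magnitude less than $\ell$. Define

$$L\xi=\bigl(\varphi(\xi),\ \varphi(\xi)p+\Theta(\xi)y+J\xi\bigr).$$

For every $y$, the side edges are mapped into $S$.

Choose $y$ uniformly among the integer vectors with $p+378y\in[N/3,2N/3]^m$. There are at least $(N/1200)^m$ choices. For a forward edge $\xi$ we have $57\le\Theta(\xi)\le378$, so by convexity $p+\Theta(\xi)y\in[N/20,19N/20]^m$. We take $N>20\|J\xi\|_\infty$ for all $\xi\in X$, so that the image of $\xi$ lies in $[N]^m$. It lies in $S$ for at most $|S|$ choices of $y$. Also, $y$ lies in the range of $J$ for at most $N^{m-1}$ choices. The probability that any of these events occurs is at most

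$$2\delta|X|\,1200^m+1200^m/N<1 .$$

For some $y$, therefore, $L$ is injective and all forward edges are above all side edges. Complete the construction as in Proposition 6.1, choosing the $w_i$ with entries in $\{-1,0,1\}$. The proofs of Theorems 6.2 and 6.3 apply. The inequalities of $Q$ and the entries of $L$ have polynomial length, and hence so do the inequalities of $P$. ∎
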